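# COLLAPSE OF SOCIAL BELIEFS AND THE LIMITS OF MIND CONTROL UNDER NONLINEAR POOLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study social learning over a fixed directed network whose agents observe possibly conflicting data, i.i.d. over time. The agents pool log-belief ratios with any rule that is nonexpansive in the maximum norm and is built from finitely many affine operations and scalar nonlinearities that approach affine asymptotes fast enough. Log-linear pooling, medians, trimmed means and clipping qualify, as does linear pooling of two hypotheses. We prove that, for integrable log-likelihood ratios, every log-belief ratio grows at a deterministic rate. Given a moment of order above two, the error at time $i$ has the optimal order $\sqrt i$. If the rule is also aperiodic, then for almost every value of the mean log-likelihood ratios the fluctuations are Gaussian, and each ratio either diverges linearly or stays bounded in probability. Over weakly-connected graphs we determine, up to closure, all the rates that receiving agents can attain against given senders. For two hypotheses and monotone shift-invariant rules, this yields a necessary and sufficient condition for "*mind control*."

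***Index Terms***— Social learning, weakly-connected networks, nonlinear pooling, nonexpansive maps, mind control.

## 1. INTRODUCTION

When the members of a network face conflicting evidence, their conclusions depend on who listens to whom, and on how each member pools what it hears. In non-Bayesian social learning, every agent alternates a Bayesian update with a pooling step, which is usually linear [1, 2] or log-linear [3, 4]. The choice matters especially over *weakly-connected* graphs, where *sending* agents are heard by *receiving* agents but do not hear them.

Both rules have been studied over such graphs. Under linear pooling, receivers whose data cannot refute the senders converge to mixtures of the senders' beliefs, a *soft* decision [5]. Under log-linear pooling, Matta, Santos and Sayed [6] showed that beliefs collapse exponentially onto the minimizer of an average of the senders' Kullback-Leibler (KL) divergences; see also [7]. The receivers' own data are then irrelevant, which is the *mind-control* effect.

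Both analyses rest on powers of a combination matrix. No such matrix exists for the rules one would use to fight mind control, such as trimming or clipping. Results on nonlinear pooling [8–11] give conditions under which a common truth is learned, but they do not describe the outcome when those conditions fail.

The main contribution of this work is an asymptotic theory for a whole class of nonlinear rules, on arbitrary fixed graphs with i.i.d. data. The class consists of the nonexpansive rules computed by finite circuits (Definition 1). Theorem 1 shows that belief exponents exist and, given a moment of order above two, bounds the error by $O(\sqrt i)$. Theorem 2 adds that, for aperiodic rules and almost all mean log-likelihood ratios, exponential collapse and soft decision are the only two behaviors, and fluctuations are Gaussian. Theorem 3 determines how far receivers can resist given senders. Linear pooling of three or more hypotheses and time-varying graphs are not covered.

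Without noise, the corresponding rates exist for piecewise affine nonexpansive maps by Kohlberg's theorem [12], and for definable ones by [13]. For random nonexpansive maps, the general ergodic theorem [14] controls one linear functional of the state, which cannot describe agents in discord. All coordinates are controlled for max-plus and related maps [15, 16], and a central limit theorem is known under a memory-loss property [17]. Theorem 1 is a noisy counterpart of Kohlberg's theorem with the optimal error, and we borrow his idea of discounting.

## 2. MAIN RESULT

Agent $k=1,\dots,N$ observes data $\xi_{k,i}$ with an unknown distribution $f_k$, and uses likelihoods $L_k(\cdot|\theta)$, with $\theta$ in a finite set $\Theta$. The data are i.i.d. over the time index $i$, with arbitrary dependence across agents. The beliefs $\mu_{k,i}$ are initially positive. Fix a reference hypothesis $\theta_0$ and, for $\theta\ne\theta_0$, let

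$$x_{k,i}=\ln\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\theta_0)},\qquad \lambda_{k,i}=\ln\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\theta_0)}.\tag{1}$$

We display $\theta$ only when needed. The Bayesian update adds $\lambda_{k,i}$ to $x_{k,i-1}$, and the results are pooled by a map $F:\mathbb R^N\to\mathbb R^N$:

$$\boxed{x_i=F(x_{i-1}+\lambda_i)}\tag{2}$$

The choice $F(z)=A^\top z$, with $A$ left-stochastic, is the algorithm of [6]. We assume that $\lambda_i$ is integrable and set $d=\mathbb E\lambda_i$. When the KL divergences $D_k(\theta)$ between $f_k$ and $L_k(\cdot|\theta)$ are finite, $d_k=D_k(\theta_0)-D_k(\theta)$. We write $\|\cdot\|$ for the maximum norm, $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$, and $C$ for constants that may change from line to line.

**Definition 1 (Admissible rule)** *A* gate *is a Lipschitz function $\sigma:\mathbb R\to\mathbb R$ such that*

$$\sigma(t)=\alpha_\pm t+\beta_\pm+O(t^{-2})\quad\text{as }t\to\pm\infty.\tag{3}$$

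*A* circuit *evaluates gates $\sigma_1,\dots,\sigma_J$ in order. The argument $h_j$ of gate $j$ is an affine function of the input $z$ and of the earlier gate values. The output is an affine function of $z$ and of all gate values. A rule $F$ is* admissible *if it is computed by a circuit and $\|F(z)-F(z')\|\le\|z-z'\|$ for all $z,z'$.*

The functions $t^+$, $\ln(1+e^t)$ and $\tanh t$ are gates. Hence each agent may use, on its own neighborhood, any of the following:

- a weighted average, a median, or a trimmed mean;
- the clipping rule of Sec. 4;
- linear pooling of two hypotheses, $F_k(z)=\ln\frac{\mu}{1-\mu}$, where $\mu=\sum_\ell a_{\ell k}\psi_\ell$ and $\psi_\ell=1/(1+e^{-z_\ell})$.

The last rule is a circuit in the gate $\ln(1+e^t)$. Its partial derivatives are nonnegative, and their sum $\sum_\ell a_{\ell k}\psi_\ell(1-\psi_\ell)/[\mu(1-\mu)]$ is at most one by concavity.

We now introduce the objects that replace the combination matrix. Delete the constant terms of all affine functions, and replace each gate by the function equal to $\alpha_+t$ for $t\ge0$ and to $\alpha_-t$ for $t\le0$. This gives arguments $\hat h_j$ and a map $\hat F$, all Lipschitz and positively homogeneous. By induction on $j$, the differences $h_j-\hat h_j$ and $F-\hat F$ are bounded. Thus $\hat F(z)=\lim_{t\to\infty}F(tz)/t$ is nonexpansive.

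The *pattern* of $v$ is the vector of signs of the $\hat h_j(v)$. Given $\tau\in\{-,0,+\}^J$, the *frozen rule* $F^\tau$ is obtained from $F$ by replacing each gate with $\tau_j\neq0$ by its asymptote on the side $\tau_j$. Similarly, in the circuit of $\hat F$, replace gate $j$ by $t\mapsto\alpha_{\tau_j}t$, with $\alpha_0=0$. This gives linear arguments $g_j^\tau$ and a linear output $M^\tau$. Let

$$V_\tau=\{v: M^\tau v=v,\ g_j^\tau(v)=0\text{ whenever }\tau_j=0\}.\tag{4}$$

Let $K_\tau$ be the convex cone of those $v\in V_\tau$ for which every $g_j^\tau(v)$ has sign $\tau_j$. Induction on $j$ shows two facts.

- $K_\tau$ is the set of fixed points of $\hat F$ with pattern $\tau$, and $\hat h_j=g_j^\tau$ on it.
- $F^\tau(z+v)=F^\tau(z)+v$ for all $z$ and all $v\in V_\tau$.

The *margin* of $v\in K_\tau$ is $\min_{\tau_j\ne0}|g^\tau_j(v)|$, with $\min\emptyset=\infty$. Adding an element of $K_\tau$ does not decrease it.

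**Lemma 1** *Let $\|\lambda_1\|_p<\infty$ for some $p>2$. Let $z_i=\Psi(z_{i-1}+\lambda_i)$, with $\Psi$ nonexpansive and $z_0$ deterministic. Then*

$$\Big\|\max_{i\le n}\|z_i-\mathbb Ez_i\|\Big\|_p\le C\sqrt n,\tag{5}$$

*where $C$ depends only on $N$, $p$ and a bound on $\|\lambda_1\|_p$.*

*Proof.* Let $\mathcal F_t=\sigma(\lambda_1,\dots,\lambda_t)$ and $\Delta_{s,t}=z_t-\mathbb E[z_t|\mathcal F_s]$. Replacing one $\lambda_j$ by $\lambda_j'$ moves $z_t$ by at most $\|\lambda_j-\lambda_j'\|$. So the Doob martingale of $z_t$ has increments bounded in $L^p$, and Burkholder's inequality gives $\|\Delta_{s,t}\|_p\le C\sqrt{t-s}$.

For $u\ge t$ we have $\mathbb E[z_u|\mathcal F_t]=f(z_t)$ with $f$ nonexpansive. Comparing $f(z_t)$ with $f(\mathbb E[z_t|\mathcal F_s])$ yields

$$\big\|\mathbb E[z_u|\mathcal F_t]-\mathbb E[z_u|\mathcal F_s]\big\|\le\|\Delta_{s,t}\|+\mathbb E\big[\|\Delta_{s,t}\|\,\big|\,\mathcal F_s\big].\tag{6}$$

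The right side does not depend on $u$. Every interval $(0,u]$ is a disjoint union of dyadic intervals of distinct lengths, and $(0,n]$ contains at most $n2^{-j}$ of length $2^j$. Hence the left side of (5) is at most $C\sum_{2^j\le n}(n2^{-j})^{1/p}2^{j/2}\le C\sqrt n$. □

**Lemma 2** *For admissible $F$ there are constants $B_0,C$ such that, if $v\in K_\tau$ has margin at least $R\ge B_0(1+\|w\|)$, then*

$$\|F(v+w)-v-F^\tau(w)\|\le CR^{-2}.\tag{7}$$

*Moreover, $F^\tau$ is admissible whenever $K_\tau\neq\emptyset$.*

*Proof.* For $B_0$ large, $|h_j(v+w)-\hat h_j(v)|\le C(1+\|w\|)\le R/2$. So, on the input $v+w$, each gate with $\tau_j\ne0$ is within $O(R^{-2})$ of the asymptote that replaces it. These errors propagate with bounded factors, and $F^\tau(v+w)=v+F^\tau(w)$. This proves (7). Finally, $F^\tau(w)=\lim_{t\to\infty}[F(tv+w)-tv]$ is nonexpansive. □

The next lemma rounds an approximate fixed point of $\hat F$ to an exact one, whose margin is much larger than the rounding error.

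**Lemma 3** *For admissible $F$ and each $B\ge1$ there is a constant $C_B$ with the following property. If $r>0$ and $\|\hat F(y)-y\|\le r$, there exist $\rho\in[r,C_Br]$, a pattern $\tau$, and $v,u\in K_\tau$ with margins at least $B\rho$, such that $\|y-v\|\le\rho$ and $\|u\|\le C_Br$.*

*Proof.* Let $Q\ge2$. One of the $J+1$ intervals $(Q^ar,Q^{a+1}r]$, $0\le a\le J$, contains none of the numbers $|\hat h_j(y)|$. Call it $(t,Qt]$. Set $\tau_j=0$ if $|\hat h_j(y)|\le t$, and $\tau_j=\operatorname{sign}\hat h_j(y)$ otherwise.

Linearizing according to $\tau$ introduces errors only at the gates with $\tau_j=0$, and these errors are $O(t)$. Thus $g_j^\tau(y)=\hat h_j(y)+O(t)$ and $M^\tau y=y+O(t)$. So $y$ satisfies the linear equations (4) up to $O(t)$, and some $v\in V_\tau$ has $\|y-v\|\le\rho\triangleq C_1t$. For $\tau_j\neq0$ we get $\tau_jg_j^\tau(v)\ge(Q-C_2)t$. Since there are finitely many patterns, $C_1\ge1$ and $C_2$ depend only on the circuit.

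Taking $Q=C_2+BC_1+2$ gives $v\in K_\tau$ with margin at least $B\rho$. Finally, fix in advance a point $u_\tau$ of margin at least one in each nonempty $K_\tau$, and take $u=B\rho\,u_\tau$. □

**Theorem 1 (Belief collapse)** *Let $F$ be admissible. There is a deterministic vector $\chi=\hat F(\chi)$, independent of the initial beliefs, such that*

$$\boxed{\lim_{i\to\infty}x_i/i\overset{\rm a.s.}{=}\chi}\tag{8}$$

*If $\|\lambda_1\|_p<\infty$ for some $p>2$, then*

$$\boxed{\Big\|\max_{i\le n}\|x_i-i\chi\|\Big\|_p\le\|x_0\|+C\sqrt n}\tag{9}$$

*where $C$ depends only on $F$, $p$ and a bound on $\|\lambda_1\|_p$. Setting $\chi_k(\theta_0)=0$, if $\theta\mapsto\chi_k(\theta)$ has a unique maximizer $\vartheta_k$, then $\mu_{k,i}(\vartheta_k)\to1$ exponentially fast, almost surely.*

*Proof.* By nonexpansiveness we may take $x_0=0$. Assume first that $\|\lambda_1\|_p<\infty$. Fix $n\ge1$, extend the data to negative times, and let $y_i$ be the stationary solution of the contractive recursion

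$$y_i=\frac n{n+1}F(y_{i-1}+\lambda_i).\tag{10}$$

Let $\bar y=\mathbb Ey_0$. The dependence of $y_0$ on $\lambda_{-j}$ is Lipschitz with constant at most $(\frac n{n+1})^j$, so Burkholder's inequality gives $\|y_0-\bar y\|_p\le C\sqrt n$. The solution of (10) started from $\bar y$ stays within $\|y_0-\bar y\|$ of $y_i$. Applying Lemma 1 to it, we obtain

$$\Big\|\max_{0\le i\le2n}\|y_i-\bar y\|\Big\|_p\le C\sqrt n.\tag{11}$$

Stationarity gives $\|\bar y\|\le n\,\mathbb E\|F(\lambda_1)\|$ and $(1+1/n)\bar y=\mathbb EF(y_0+\lambda_1)$. Therefore $\|\hat F(\bar y)-\bar y\|\le C\sqrt n$.

Choose $r=C\sqrt n\geq\sqrt n$ so large that $\|\hat F(\bar y)-\bar y\|\le r$ and that the event

$$\Omega=\Big\{1+\max_{0\le i\le2n}\|y_i-\bar y\|+\max_{1\le i\le2n}\|\lambda_i\|\le r\Big\}$$

has probability at least $3/4$. Apply Lemma 3 to $\bar y$ with $B=2B_0$, and set

$$w_i=y_i-v,\qquad\eta_n=v/n,\qquad q_i=u+i\eta_n+w_i.$$

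We claim that $q_i$ nearly solves (2). On $\Omega$ we have $1+\|w_{i-1}+\lambda_i\|\le2\rho$ for $1\le i\le2n$. Both $v$ and $u+(i-1)\eta_n$ lie in $K_\tau$ with margin at least $2B_0\rho$. Applying Lemma 2 at these two points, and then (10),

$$\begin{aligned}F(q_{i-1}+\lambda_i)&=F(y_{i-1}+\lambda_i)-v+u+(i-1)\eta_n+O(1/n)\\&=q_i+w_i/n+O(1/n).\end{aligned}\tag{12}$$

The error per step is $O(n^{-1/2})$, and $\|q_0\|=O(\sqrt n)$. By nonexpansiveness, on $\Omega$ we have $\|x_i-q_i\|\le C\sqrt n$, hence $\|x_i-i\eta_n\|\le C\sqrt n$, for all $i\le2n$.

By Lemma 1, the event $\max_{i\le2n}\|x_i-\mathbb Ex_i\|\le C\sqrt n$ also has probability at least $3/4$. The two events intersect, which gives the deterministic bound

$$\|\mathbb Ex_i-i\eta_n\|\le C\sqrt n,\qquad i\le2n.\tag{13}$$

Using (13) at $i=n$ for the scales $n$ and $2n$ gives $\|\eta_n-\eta_{2n}\|\le C/\sqrt n$. So $\eta_{2^j}$ converges to some $\chi$, with error $O(2^{-j/2})$. Now (13) gives $\|\mathbb Ex_i-i\chi\|\le C\sqrt i$, and Lemma 1 gives (9). The Borel-Cantelli lemma along $n=2^j$ gives (8).

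Trajectories driven by two data sequences differ at time $n$ by at most $\sum_{i\le n}\|\lambda_i-\lambda_i'\|$. For merely integrable data, let $\lambda'$ be a truncation of $\lambda$, with exponent $\chi'$. Then $\limsup\|x_i/i-\chi'\|\le\mathbb E\|\lambda_1-\lambda_1'\|$ almost surely. The right side can be made arbitrarily small, so (8) holds. The same comparison shows that, for any coupling of two data laws,

$$\|\chi-\chi'\|\le\mathbb E\|\lambda_1-\lambda_1'\|.\tag{14}$$

Dividing (2) by $i$ gives $\hat F(\chi)=\chi$. The last claim follows from (1) and (8). □

The order $\sqrt n$ is attained by an isolated agent. Since $C$ is uniform over data with a given moment bound, (9) also quantifies the accuracy of computing $\chi$ by simulation.

Some regularity of the gates is needed. The rule $z_2+g(z_1-z_2)$, with $g(t)=t(\frac12+\frac14\sin\ln|t|)$, is monotone and nonexpansive. Yet an agent that applies it to two senders with exponents $\pm1$ changes its opinion infinitely often.

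Unlike in [6], the exponents are not functions of the KL divergences in general. Let three agents all take the median of their three values. Let their data be independent bits with mean $1/4$ under the true $\theta$ and $1/8$ under $\theta_0$. Then $d_k>0$, but $\chi_k=\frac5{32}\ln2+\frac{27}{32}\ln\frac67<0$.

Theorem 1 does not say what happens when $\chi_k=0$. To address this case, call $F$ *aperiodic* if $\lim_n\hat F^n(z)$ exists for every $z$. For log-linear pooling this is the assumption of [6] that $\lim_nA^n$ exists. It holds for clipping, where $\hat F$ is the identity. It holds for linear pooling with self-loops, where the iterates of $\hat F$ move monotonically toward zero. By Ishikawa's theorem [18], it also holds for $aI+(1-a)F_0$, with $F_0$ admissible and $0<a<1$.

**Theorem 2 (Hard or soft decisions)** *Let $F$ be admissible and aperiodic. Fix the law of $\lambda_1-d$, with a finite moment of order $p>2$. For Lebesgue-almost every $d\in\mathbb R^N$:*

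*i) if $\chi_k=0$, then $x_{k,i}$ is bounded in probability, and if $\chi_k=\chi_\ell$, then so is $x_{k,i}-x_{\ell,i}$;*

*ii) for some possibly singular covariance matrix $\Sigma$,*

$$\boxed{(x_i-i\chi)/\sqrt i\ \Rightarrow\ \mathcal N(0,\Sigma)}\tag{15}$$

*Proof.* Add to the circuit unused gates with arguments $z_k$ and $z_k-z_\ell$. By (14), each function $d\mapsto\hat h_j(\chi(d))$ is Lipschitz. A Lipschitz function is differentiable, with zero gradient, at almost every point of its zero set [19]. Fix $d$ such that this holds for each of these functions that vanishes at $d$. Let $\tau$ be the pattern of $\chi$, and put $G=F^\tau$, $V=V_\tau$ and $|y|=\operatorname{dist}(y,V)$.

*Step 1: reduction to $G$.* Let $v\in K_{\tau'}$ for some $\tau'$, and suppose that a trajectory of one of the rules $F$, $F^{\tau'}$ equals $iv+o(i)$. By Lemma 2 it solves the recursion of the other rule with errors that are eventually $O(i^{-2})$. Hence the trajectories of the two rules stay at bounded distance, almost surely.

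Let $X_{s,t}(y)$ be the state at time $t$ of the recursion with rule $G$ and data $\lambda_i-\chi$, started from $y$ at time $s$. Put $u_i=X_{0,i}(0)$. Since $\chi\in V$, we have almost surely $x_i=i\chi+u_i+O(1)$. Theorem 1 then gives $\|u_i\|_p\le C\sqrt i$. The maps $X_{s,t}$ commute with translations by $V$, so they are also nonexpansive for $|\cdot|$.

*Step 2: no neutral direction.* Let $\gamma_j$ be the gate arguments in the circuit of $\hat G$. Induction on $j$ shows that, for $\epsilon>0$ with $\epsilon\|z\|$ small,

$$\hat h_j(\chi+\epsilon z)=\hat h_j(\chi)+\epsilon\gamma_j(z),\qquad\hat F(\chi+\epsilon z)=\chi+\epsilon\hat G(z).\tag{16}$$

Iterating the second identity shows that $G$ is aperiodic.

Let $z\notin V$ satisfy $\hat G(z)=z$. Then $\gamma_j(z)\neq0$ for some $j$ with $\tau_j=0$. For all small $\epsilon$, the point $\chi+\epsilon z$ lies in one cone $K_{\tau'}$, so $\chi,z\in V_{\tau'}$. The rule $G_z=F^{\tau'}$ is $G$ frozen at the pattern of $z$.

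We claim that the exponent of $G_z$, driven by $\lambda_i$, differs from $\chi$. Otherwise, its exponent under the data $\lambda_i+\epsilon z$ would be $\chi+\epsilon z$. Step 1 would then give $\chi(d+\epsilon z)=\chi+\epsilon z$. By (16), $\hat h_j(\chi(\cdot))$ would vanish at $d$ and have a nonzero directional derivative there, contrary to the choice of $d$.

*Step 3: contraction toward $V$.* We show that there are positive integers $m,r$ with

$$\mathbb E|X_{0,m}(y)|\le r/2\quad\text{whenever }|y|\le r.\tag{17}$$

Let $T_m=\mathbb EX_{0,m}$. By Lemma 1, uniformly in the starting point,

$$\|X_{0,m}-T_m\|_p\le C\sqrt m,\quad T_{m+m'}=T_{m'}\circ T_m+O(\sqrt m),\quad T_1=\hat G+O(1).\tag{18}$$

Suppose that (17) always fails. For $r=j!$ there is then $y_j$ with $\|y_j\|\le1$ and $\mathbb E|X_{0,jr}(ry_j)|>r/2$. Along a subsequence, $y_j\to y$, and the nonexpansive maps $T_{tr}(r\,\cdot)/r$ converge locally uniformly to maps $\Phi_t$, for all rational $t>0$. These maps fix $0$ and satisfy $\Phi_{t+t'}=\Phi_t\circ\Phi_{t'}$. Since

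$$|X_{0,jr}(ry_j)|\le|X_{0,tr}(ry_j)|+|X_{tr,jr}(0)|,$$

and the last term has mean $O(\sqrt{jr})=o(r)$, we get $|\Phi_t(y)|\ge1/2$ for all $t$.

We use the periodicity theorem for the maximum norm [20, Ch. 4]: there is an integer $P=P(N)$ such that, for every nonexpansive $f:\mathbb R^N\to\mathbb R^N$ with a fixed point, $f^{Pn}(y)$ converges for all $y$. Let $z=\lim_n\Phi_{Pn}(y)$, so that $|z|\ge1/2$. The point $z$ is periodic for every $\Phi_{1/q}$, $q\in\mathbb N$, and hence fixed by every $\Phi_{P/q}$. Thus $\Phi_t(z)=z$ for all $t$.

For fixed $q$, (18) gives

$$\|T_{r+1}(rz)-T_r(rz)\|\le r\|\hat G^{q+1}(z)-\hat G^q(z)\|+O(1).$$

Also $T_{r+1}=\hat G\circ T_r+O(\sqrt r)$. Divide by $r$, let $r\to\infty$, and then let $q\to\infty$. Aperiodicity gives $\hat G(z)=z$.

Let $u_i'$ be the trajectory of $G_z$ from $0$ with data $\lambda_i-\chi$, and let $\eta$ be its exponent. Apply Lemma 2 to $G$ at the point $rz$. For small rational $t$, with probability tending to one, $X_{0,tr}(rz)=rz+u_{tr}'+O(1/r)$. Hence $z=\Phi_t(z)=z+t\eta$, so $\eta=0$. This contradicts Step 2 and proves (17).

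*Step 4: boundedness.* Put $U_i=|u_i|$ and $a=(U_{jm}-r)^+$. There is a multiple $y$ of $u_{jm}$ with $|y|\le r$ and $|u_{jm}-y|=a$. So $U_{(j+1)m}\le a+W$, where, given the past, $W$ has mean at most $r/2$ and bounded second moment. Since $U_{jm}^2\ge a^2+2ra$,

$$\mathbb EU_{(j+1)m}^2\le\mathbb EU_{jm}^2-r\,\mathbb Ea+C.$$

Summing over $j$ shows that $e_j=\mathbb EU_{jm}$ has bounded Cesàro means. The sequence $\mathbb EU_i$ is subadditive. Averaging $e_n\le e_j+e_{n-j}$ over $j$ therefore gives $\sup_i\mathbb EU_i<\infty$.

Because of the added gates, every $v\in V$ has $v_k=0$ if $\chi_k=0$, and $v_k=v_\ell$ if $\chi_k=\chi_\ell$. This proves i).

*Step 5: martingale approximation.* Comparing $u_s$ with its nearest point in $V$ gives

$$\|u_t-u_s-X_{s,t}(0)\|\le2U_s.\tag{19}$$

Thus $\mathbb Eu_i$ is additive in $i$ up to a bounded error. Being $o(i)$, it is bounded.

Fix a block length $b$, and let $n$ be a multiple of $b$. By (19), the martingale $M_j=\mathbb E[u_n|\mathcal F_{jb}]$ satisfies $\|M_j-u_{jb}\|\le C+2U_{jb}$. The vectors $Y_j=X_{jb,(j+1)b}(0)-\mathbb Eu_b$ are i.i.d. and centered. The martingale differences $M_{j+1}-M_j-Y_j$ have $L^1$ norm $O(1)$ by (19), and $L^p$ norm $O(\sqrt b)$ by (5) and (6). By interpolation their $L^2$ norm is at most $\varepsilon_b\sqrt b$, with $\varepsilon_b\to0$ as $b\to\infty$. Hence

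$$\Big\|u_n-\mathbb Eu_n-\sum_{j<n/b}Y_j\Big\|_2\le C\varepsilon_b\sqrt n.$$

By (19), rounding a general $n$ to a multiple of $b$ has a cost that is bounded in $L^1$ for fixed $b$. The classical central limit theorem now shows that the law of $u_n/\sqrt n$ is asymptotically within $C\varepsilon_b$, in the Wasserstein-1 distance, of $\mathcal N(0,\operatorname{Cov}(Y_0)/b)$. These Gaussian laws therefore form a Cauchy sequence in $b$, and their limit gives ii). □

With two hypotheses and the assumptions of Theorem 2, each agent thus either collapses exponentially, as in [6], or keeps a soft decision, as in [5]. Aperiodicity cannot be dropped: two agents that copy each other and have independent noisy data share the same exponent for every $d$, but their difference has variance of order $i$. We do not determine the limit law for the exceptional values of $d$.

## 3. WEAKLY CONNECTED NETWORKS

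Partition the agents into a nonempty sending set $\mathcal S$ and a receiving set $\mathcal R$. For $k\in\mathcal S$, the function $F_k$ depends only on $z_{\mathcal S}$. The senders' exponents $s=\chi_{\mathcal S}$ are then determined by their own data. Define

$$\boxed{\mathcal H(s)=\{v\in\mathbb R^N:\ v_{\mathcal S}=s,\ \hat F(v)=v\}}\tag{20}$$

We call $F$ *monotone* if it preserves the coordinatewise order. By *truthful data of strength $D$* we mean that, at each receiver, the likelihoods of $\theta$ and $\theta_0$ are unit-variance Gaussians at divergence $D$, and $\theta$ is true. Then $\lambda_{k,i}\sim\mathcal N(D,2D)$.

**Theorem 3 (Limits of mind control)** *Let $F$ be admissible.*

*i) For a given law of the receivers' data, $\chi$ depends on the senders' data only through $s$.*

*ii) Fix the senders' data. As the receivers' distributions and likelihoods vary, the closure of the set of resulting exponent vectors is exactly $\mathcal H(s)$.*

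*iii) If $F$ is monotone and the receivers have truthful data of strength $D$, then*

$$\boxed{\lim_{D\to\infty}\chi_k=\sup\{v_k:v\in\mathcal H(s)\}}\tag{21}$$

*Proof.* Let $z_i=x_{i-1}+\lambda_i$, and consider a second trajectory, marked by primes. Induction on $n$ gives

$$\|x_{\mathcal R,n}-x'_{\mathcal R,n}\|\le\|x_0-x_0'\|+\max_{i\le n}\|z_{\mathcal S,i}-z'_{\mathcal S,i}\|+\sum_{i\le n}\|\lambda_{\mathcal R,i}-\lambda'_{\mathcal R,i}\|.\tag{22}$$

Since $z_{\mathcal S,i}=is+o(i)$, coupling two models so that they share the receivers' data proves i).

By Theorem 1, $\chi$ belongs to the closed set $\mathcal H(s)$. Conversely, let $v\in\mathcal H(s)$ have pattern $\tau$. The sequence $x_i'=F(iv)$ solves (2) with $z_i'=iv$ and $\lambda_i'=iv-F((i-1)v)$. By Lemma 2, $\lambda_i'\to d^*\triangleq v-F^\tau(0)$. Thus (22) gives

$$\|\chi-v\|\le\mathbb E\|\lambda_{\mathcal R,1}-d^*_{\mathcal R}\|.$$

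Give receiver $k$ binary data with $L_k(1|\theta_0)=c$ and $L_k(1|\theta)=ce^{d_k^*}$, for a small $c>0$. The bound tends to zero as $f_k(1)\uparrow1$ for all receivers, which proves ii).

If $F$ is monotone, then $F(z')-F(z)\le\|(z'-z)^+\|\mathbf 1$. So (22) also holds with every difference replaced by the positive part of primed minus unprimed. This gives

$$v_k-\chi_k\le\mathbb E\max_{\ell\in\mathcal R}(d_\ell^*-\lambda_{\ell,1})^+,$$

which tends to zero as $D\to\infty$. Together with $\chi\in\mathcal H(s)$, this proves iii). □

Suppose that every receiver is reachable from a sender. For log-linear pooling, $\mathcal H(s)$ is then a single point, the harmonic extension of $s$, and we recover the formula of [6]. For linear pooling, $\hat F_k(z)$ is the median of $0$ and of the smallest and largest values in the neighborhood of $k$. With self-loops and senders whose exponents are all negative, the supremum in (21) is zero. No amount of truthful evidence gives a receiver a positive exponent.

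Now let $F$ be monotone and *shift-invariant*, meaning that $F(z+c\mathbf 1)=F(z)+c\mathbf 1$. Call a nonempty set $\mathcal U\subseteq\mathcal R$ *sheltered* if $\hat F_k(\mathbf 1_{\mathcal U})=1$ for all $k\in\mathcal U$. This notion is akin to the dominions of [21].

**Corollary 1** *Let $F$ be admissible, monotone and shift-invariant. Let $\Theta=\{\theta_0,\theta\}$, and let all senders have negative exponents, so that they promote $\theta_0$. All receivers collapse onto $\theta_0$, whatever their data, if and only if there is no sheltered set. If $\mathcal U$ is sheltered, all its members collapse onto $\theta$ under truthful data of large enough strength.*

*Proof.* Suppose that $M=\max_k\chi_k\ge0$, and let $\mathcal U\subseteq\mathcal R$ be the set of maximizers. For some $\gamma>0$ we have $\chi\le(M-\gamma)\mathbf 1+\gamma\mathbf 1_{\mathcal U}$. For $k\in\mathcal U$, it follows that

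$$M=\hat F_k(\chi)\le M-\gamma+\gamma\hat F_k(\mathbf 1_{\mathcal U}).$$

Since $\hat F_k(\mathbf 1_{\mathcal U})\le1$, the set $\mathcal U$ is sheltered. Without sheltered sets, all exponents are therefore negative.

Conversely, let $\mathcal U$ be sheltered. Let $u$ equal $s$ on $\mathcal S$, $1$ on $\mathcal U$, and $\min_\ell s_\ell$ elsewhere. Then $u\le\hat F(u)$ and $u\le\mathbf 1$. So the iterates $\hat F^n(u)$ increase to some $v\in\mathcal H(s)$ that equals $1$ on $\mathcal U$. Now apply (21). □

If receivers discard their $b$ largest and $b$ smallest incoming values, a set is sheltered exactly when each member has at most $b$ neighbors outside it. This is closely related to the robustness conditions of resilient consensus [22]. The property that lets senders reach everyone through trimming is thus also the one that lets them control everyone.

## 4. ILLUSTRATIVE EXAMPLE

We close with a defense against mind control whose exponents are explicit. Let the senders use any admissible rule, and let each receiver clip the contribution of each link:

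$$F_k(z)=z_k+\sum_{\ell\ne k}\big[a_{\ell k}(z_\ell-z_k)\big]_{-c_{\ell k}}^{c_{\ell k}}.\tag{23}$$

Here $[\cdot]_{-c}^c$ denotes projection onto $[-c,c]$, and $\sum_{\ell\ne k}a_{\ell k}\le1$. The weights $a_{\ell k}$ and the *capacities* $c_{\ell k}$ are positive on links, zero elsewhere, and symmetric between receivers. Infinite capacities would give log-linear pooling.

**Proposition 1** *Under (23), $\chi$ is the unique minimizer, subject to $v_{\mathcal S}=s$, of*

$$\frac12\sum_{k\in\mathcal R}(v_k-d_k)^2+\sum_{\{\ell,k\}}c_{\ell k}|v_k-v_\ell|,\tag{24}$$

*where each link entering a receiver is counted once. If no $s_\ell$ is zero, then $\{k\in\mathcal R:\chi_k>0\}$ is the smallest maximizer over $\mathcal U\subseteq\mathcal R$ of*

$$\Gamma(\mathcal U)=\sum_{k\in\mathcal U}\Big(d_k+\sum_{\ell\in\mathcal S}c_{\ell k}\operatorname{sign}s_\ell-\sum_{\ell\in\mathcal R\setminus\mathcal U}c_{\ell k}\Big).\tag{25}$$

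*Proof.* Fix a sample path on which (8) and the law of large numbers for $\lambda_i$ hold. Along a subsequence, the time average of each clipped term converges to some $\varphi_{\ell k}\in[-c_{\ell k},c_{\ell k}]$. These limits are antisymmetric between receivers. They equal $c_{\ell k}\operatorname{sign}(\chi_\ell-\chi_k)$ when $\chi_\ell\ne\chi_k$, and they satisfy $\chi_k=d_k+\sum_\ell\varphi_{\ell k}$. These are the optimality conditions of the strictly convex problem (24).

Next, let $\kappa_k=\chi_k+\sum_{\ell\in\mathcal S}(c_{\ell k}\operatorname{sign}s_\ell-\varphi_{\ell k})$. If $\chi_k>0$, the terms with $s_\ell<0$ vanish and the others are nonnegative, so $\kappa_k>0$. Likewise, $\kappa_k\le0$ if $\chi_k\le0$. By antisymmetry, $\Gamma(\mathcal U)\le\sum_{k\in\mathcal U}\kappa_k$, with equality for $\mathcal U=\{k\in\mathcal R:\chi_k>0\}$. The claim follows. □

Deterministic clustering under saturating interactions was analyzed in [23], total variation was used against stubborn agents in [24], and its link with minimum cuts is classical [25]. Proposition 1 identifies this structure in the noisy belief dynamics. The agents with a positive exponent form one side of a minimum cut, and the magnitudes of the senders' exponents do not affect that cut.

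For instance, consider a path of $n$ receivers with common divergence gap $\delta>0$ in favor of the truth. One endpoint listens to a sender with exponent $s<0$, and all capacities equal $c$. The optimality conditions of (24) give, at every receiver,

$$\boxed{\chi_k=\max\{s,\ \delta-c/n\}}\tag{26}$$

For large $c$, every receiver inherits the sender's exponent, as in [6]. When $n\delta>c$, the whole audience learns the truth, however strong the sender's fake evidence.
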